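# Vertex-Free Robust Nonlinear Model Predictive Control using a Grothendieck Inequality for Input-Convex Networks

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Tube model predictive control (MPC) for difference-of-convex (DC) models maximizes convex functions over tube cross-sections. For boxes this is done by listing exponentially many vertices. For models built from input-convex ReLU networks of fixed depth $L$, or from multiquadric radial basis functions, we replace the vertices with polynomially many linear matrix inequalities. The resulting bound exceeds the exact maximum by at most $2\int_1^\infty\Delta(7\sqrt L\,t)\,t^{-3}dt$, where $\Delta(t)$ is the largest linearization error on the cross-section enlarged by a factor $t$. The constants are independent of the state dimension, the width and the weights. Unless $\mathrm P=\mathrm{NP}$, convergence of this integral marks the exact limit of polynomial-time certification among regularly growing error profiles, and the factor $\sqrt L$ is optimal up to $O(\sqrt{\log L})$. Given an invariant terminal box and initial feasibility, the controller is recursively feasible, satisfies constraints robustly and obeys an average-cost bound.

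## 1 Introduction

Robust MPC keeps an uncertain system within its constraints by optimizing over sets of predicted trajectories. In tube MPC, each cross-section must contain the image of the previous one. For nonlinear dynamics this inclusion is a global optimization problem, and the way it is bounded determines both the computation and the conservatism of the controller.

A DC model reduces the inclusion to convex maximization once the concave terms are linearized [2, 3]. Doff-Sotta, A-Rahman and Cannon [1] combine this idea with models learned from data, including input-convex neural networks [4] and radial basis functions. They maximize over the vertices of the tube. A box has $2^{n_x}$ vertices. A simplex has only $n_x+1$, but can lose a factor $n_x$ per step even for linear dynamics. The authors of [1] name the reduction of this enumeration as a direction for further work. Vertices also underlie recent DC tube schemes with more flexible geometry [5] and optimization methods for input-convex surrogates [6].

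Bound propagation [7] and semidefinite relaxations [8] give valid bounds in polynomial time. To our knowledge, they have no dimension-independent accuracy guarantee for this problem. For unrestricted ReLU networks, approximating the maximum within any factor is NP-hard [9], and exact certification remains hard for convex networks [10].

Dimension-independent guarantees are known for homogeneous problems. Grothendieck's inequality [11] gives constant-factor algorithms for bilinear maximization over a box [12], and related inequalities treat other norm balls [13]. The closest result for networks is due to Wang, Prakriya and Jha [14], who use it to estimate global Lipschitz bounds with one hidden layer. Such bounds ignore the biases. In tube MPC the biases are essential, because they make the linearization error small on a small tube.

This paper makes four contributions.

(i) We give a semidefinite replacement for the vertex constraints of [1], for input-convex ReLU networks and multiquadric radial basis functions. Its size is polynomial for each fixed depth.

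(ii) We prove a Grothendieck inequality for these networks, with biases and at every depth. It bounds the loss by a weighted average of linearization errors on enlarged tubes (Theorem 4). For ReLU networks, a variant with a larger constant takes time polynomial in the depth as well (Proposition 5).

(iii) We prove matching hardness results for regularly growing error profiles (Theorem 6).

(iv) We obtain a tube MPC law with closed-loop guarantees, assuming an invariant terminal box and initial feasibility (Theorem 7).

Section 2 describes the models and Section 3 the controller. Section 4 proves the accuracy bounds, Section 5 the hardness results, and Section 6 the closed-loop properties.

*Notation:* The state at time $n$ is $x[n]$, and subscripts $k$ denote predictions. The Euclidean norm is $\|\cdot\|$, $\|x\|_S^2=x^\top Sx$, and $a_+=\max\{a,0\}$. Inequalities between functions of $s\in\mathbb R^p$ hold on all of $\mathbb R^p$. The real Grothendieck constant is $K_G<1.783$ [11], and
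$$\mathcal E=\{\Sigma\in\mathbb R^{p\times p}:\Sigma\succeq0,\ \Sigma_{ii}\le1\text{ for all }i\}.$$

## 2 DC models

### 2.1 System model

With $z=(x,u)\in\mathbb R^{n_x+n_u}$, we consider
$$x[n+1]=g(z[n])-h(z[n])+w[n],\qquad |w[n]|\le\bar w, \tag{1}$$
subject to $\Gamma z[n]\le\eta$. The componentwise bound $\bar w$ covers disturbances and modelling errors. Each component $g_l,h_l$ is a convex network of the following form.

### 2.2 Input-convex networks and radial basis functions

A *convex network* with $m$ units is a function
$$\mathcal N(z)=\sum_{j=1}^mW_{0j}y_j(z)+a_0^\top z+b_0,$$
in which each $y_j$ is either a *ReLU unit* or a *norm unit*:
$$y_j(z)=\Big(\sum_{1\le i<j}W_{ji}y_i(z)+a_j^\top z+b_j\Big)_+\quad\text{or}\quad y_j(z)=\|D_jz+d_j\|.$$
All weights $W_{ji}$ and $W_{0j}$ are nonnegative, and sums run over the positive ones. A unit without predecessors has depth one. Any other unit has depth one more than its deepest predecessor. The depth of the network is the largest depth of a unit.

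This class contains the input-convex ReLU networks of [1, 4]. It also contains the multiquadric models of [1], since $(1+\|z-c\|_R^2)^{1/2}$ is a norm unit. It is closed under adding affine functions.

### 2.3 Linearization error

Consider a cross-section $z=\zeta+Ps$ with $s\in[-1,1]^p$, and regard all units as functions of $s$. Let
$$V_{\mathcal N}(\zeta,P)=\max_{s\in\{\pm1\}^p}\mathcal N(\zeta+Ps).$$
By convexity, this is the maximum over the whole cross-section.

We write $\lfloor\cdot\rfloor$ for linearization at $\zeta$ by the chain rule, taking the derivative of a ReLU or a norm at zero to be zero. For a ReLU unit, let $\mu_j$ be the absolute value of its argument at $s=0$, and let $\ell_j$ be the slope in $s$ of its linearized argument. Call the unit *active* if its argument is positive at $s=0$.

Put $E_j=y_j-\lfloor y_j\rfloor$ and $e_j=\sum_iW_{ji}E_i$. Substitution gives
$$E_j=\begin{cases}(e_j+\ell_j^\top s-\mu_j)_+,&j\text{ inactive},\\ \max\{e_j,\,-\ell_j^\top s-\mu_j\},&j\text{ active}.\end{cases} \tag{2}$$
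For both kinds of unit, $E_j$ is convex and nonnegative, vanishes at zero, and grows at most linearly.

Define the *error profile* $\Delta$ and its weighted average $\mathcal I$ by
$$\Delta(t)=\max_{s\in[-1,1]^p}(\mathcal N-\lfloor\mathcal N\rfloor)(\zeta+tPs),\qquad \mathcal I(\kappa)=2\int_1^\infty\frac{\Delta(\kappa t)}{t^3}\,dt. \tag{3}$$
The profile is nondecreasing and grows at most linearly, so the integral is finite.

## 3 Semidefinite tube MPC

### 3.1 Quadratic majorants

We bound each unit by a quadratic polynomial in $s$. Letting auxiliary variables depend on the uncertainty is a standard device in robust optimization [15, 16]. Our contribution is the analysis of its accuracy.

Write a quadratic as $q(s)=(1,s)^\top[q](1,s)$ with $[q]$ symmetric. Then $q\ge0$ is the linear matrix inequality (LMI) $[q]\succeq0$. Define convex sets $\mathcal Q_j$ of quadratics recursively, with $z=\zeta+Ps$.

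For a ReLU unit, $q\in\mathcal Q_j$ if there are $q_i\in\mathcal Q_i$ such that
$$q\ge0,\qquad q\ge\sum_iW_{ji}q_i+a_j^\top z+b_j. \tag{4}$$
For a norm unit, $q\in\mathcal Q_j$ if there is a scalar $\alpha$ such that
$$\begin{bmatrix}[2q-\alpha]&Z^\top\\ Z&\alpha I\end{bmatrix}\succeq0,\qquad Z=[\,D_j\zeta+d_j\quad D_jP\,]. \tag{5}$$
For $\alpha>0$, condition (5) says $q\ge\alpha/2+y_j^2/(2\alpha)$. For $\alpha=0$, it says $y_j\equiv0$ and $q\ge0$.

Let $U_{\mathcal N}(\zeta,P)$ be the least $\theta$ for which there are $q_j\in\mathcal Q_j$ and $\lambda\ge0$ with
$$\sum_jW_{0j}q_j+a_0^\top z+b_0\le\theta-\sum_{i=1}^p\lambda_i(1-s_i^2). \tag{6}$$

The $q_i$ in (4) are chosen afresh each time a unit is used. A network of depth $L$ therefore needs one quadratic for each path from the output, which is at most $m^L$ in total. All the LMIs are jointly affine in $\theta,\zeta,P$ and the auxiliary variables.

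**Lemma 1 (Validity).** *The minimum defining $U_{\mathcal N}$ is attained, $V_{\mathcal N}\le U_{\mathcal N}$, and $U_{\mathcal N}(\zeta,0)=\mathcal N(\zeta)$.*

*Proof.* By induction, every $q\in\mathcal Q_j$ satisfies $q\ge y_j$. Evaluating (6) at the vertices gives $V_{\mathcal N}\le\theta$. If $P=0$, the constants $q_j=y_j(\zeta)$ give equality.

For any $P$, large multiples of $1+\|s\|^2$ provide a feasible point. An upper bound on $\theta$ bounds $\lambda$, by (6) at $s=0$. It then bounds the nonnegative quadratics and the scalars $\alpha$, successively along each path. The sublevel sets are therefore compact. ∎

### 3.2 The MPC optimization

We parameterize the predicted states and inputs by $x=c_k+\operatorname{diag}(r_k)s$ and $u=v_k+M_ks$, with $s\in[-1,1]^{n_x}$. Thus
$$\zeta_k=\begin{bmatrix}c_k\\v_k\end{bmatrix},\qquad P_k=\begin{bmatrix}\operatorname{diag}(r_k)\\M_k\end{bmatrix}.$$
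Let $\lfloor\cdot\rfloor_k$ denote linearization at a given point $z_k^\circ$. The stage constraints are, for $l=1,\dots,n_x$,
$$\begin{aligned}U_{g_l-\lfloor h_l\rfloor_k}(\zeta_k,P_k)+\bar w_l&\le[r_{k+1}+c_{k+1}]_l,\\ U_{h_l-\lfloor g_l\rfloor_k}(\zeta_k,P_k)+\bar w_l&\le[r_{k+1}-c_{k+1}]_l,\end{aligned} \tag{7}$$
together with
$$\Gamma\zeta_k+|\Gamma P_k|\mathbf 1\le\eta,\qquad r_k\ge0. \tag{8}$$
With $V$ in place of $U$ and $M_k=K_k\operatorname{diag}(r_k)$, condition (7) is the vertex constraint of [1] for elementwise bounds. Here the feedback matrices $M_k$ are optimization variables.

Given a target $z^r$ and a weight $S\succ0$, let the stage cost $\phi(\zeta,P)$ be the least $\theta$ such that
$$\|\zeta+Ps-z^r\|_S^2\le\theta-\sum_i\lambda_i(1-s_i^2)$$
for some $\lambda\ge0$. A Schur complement makes this an LMI. The value $\phi$ bounds the cost on the cross-section and is exact when $P=0$.

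We assume an invariant terminal box: a pair $(\hat\zeta,\hat P)$ and a linearization point $\hat z$ that satisfy (7)–(8) with the same box $(\hat c,\hat r)$ as successor. The online problem is
$$\begin{aligned}\min\ &\sum_{k=0}^{N-1}\phi(\zeta_k,P_k)\\ \text{s.t. }&\text{(7)–(8) for }k=0,\dots,N-1,\\ &c_0=x[n],\quad P_0=0,\quad(c_N,r_N)=(\hat c,\hat r).\end{aligned} \tag{9}$$
If each network has at most $m$ units and depth at most $L$, this is a semidefinite program with $O(Nn_xm^L)$ LMIs. Those arising from ReLU units have order $n_x+1$.

**Algorithm 1 (Semidefinite tube MPC).** At each time $n$:

1. If $n>0$, replace the linearization points by $(z_1^\circ,\dots,z_{N-1}^\circ,\hat z)$.
2. Solve (9).
3. Optionally, linearize at the optimal centres $\zeta_k$ and solve again. Keep the new points and solution only if the problem is feasible and the cost has not increased. This step may be repeated.
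4. Apply $u[n]=v_0$.

## 4 Accuracy of the relaxation

### 4.1 A Grothendieck inequality for convex networks

Grothendieck's inequality [11] states that, for every real matrix $A$ and all vectors $u_i,v_j$ in the unit ball of a Hilbert space,
$$\sum_{i,j}A_{ji}\langle u_i,v_j\rangle\le K_G\max_{s\in\{\pm1\}^p}\sum_j|(As)_j|.$$
We use a standard dual form of it.

**Lemma 2 (Random vertices).** *For every $\Sigma\in\mathcal E$ there is a symmetric random vector $Y\in\{\pm1\}^p$ such that, for all $a\in\mathbb R^p$,*
$$2\,\mathbb E(a^\top Y)_+=\mathbb E|a^\top Y|\ge\|a\|_\Sigma/K_G.$$

*Proof.* Take finitely many $a_j$ with $\|a_j\|_\Sigma=1$, and probability weights $\pi_j$. Apply the inequality to the matrix with rows $\pi_ja_j^\top$, the columns $u_i$ of $\Sigma^{1/2}$, and $v_j=\Sigma^{1/2}a_j$. This gives $\max_s\sum_j\pi_j|a_j^\top s|\ge1/K_G$.

By the minimax theorem, some distribution on $\{\pm1\}^p$ has $\mathbb E|a_j^\top Y|\ge1/K_G$ for every $j$. The set of distributions is compact, so one distribution works for all $a$. Multiplying by an independent sign makes it symmetric. ∎

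Fix $\Sigma$ and $Y$. For a nonnegative combination $E$ of the errors $E_j$, define
$$\tilde E(s)=\tfrac12E(2s),\qquad G_E(t)=\mathbb E\,\tilde E(tY),\qquad \Pi_E(\xi)=2\int_0^\infty\frac{(G_E(t)-\xi)_+}{t^3}\,dt.$$
For ReLU units, the functions $\tilde E_j$ satisfy (2) with each $\mu_j$ halved. The function $G_E$ is convex and nondecreasing, with $G_E(0)=0$. On $\xi>0$, the function $\Pi_E$ is finite, nonincreasing and convex, hence continuous. For $a,c\ge0$, direct integration gives
$$G_E(t)\ge at-c\ \text{ for all }t\ge0\quad\Longrightarrow\quad\Pi_E(\xi)\ge\frac{a^2}{\xi+c}. \tag{10}$$

The next lemma constructs a majorant of the error with a prescribed constant term $\xi$. Its linear part is also the slope of an affine minorant of $\tilde E$. This lets us charge the curvature added by each unit to $\Pi_E$, through (10).

**Lemma 3 (Majorants of small curvature).** *Let $y=\sum_iW_iy_i$ be a nonnegative combination of units of depth at most $k$, and let $E=y-\lfloor y\rfloor$. For all $\xi,\varepsilon>0$ there are $q_i\in\mathcal Q_i$, $\gamma\in\mathbb R^p$ and $Q\succeq0$ such that*

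*(a) $\sum_iW_iq_i\le\lfloor y\rfloor+\xi+\gamma^\top s+s^\top Qs$;*

*(b) $\gamma^\top s-\xi\le\tilde E(s)$;*

*(c) $\operatorname{tr}(Q\Sigma)\le4K_G^2\,k\,\Pi_E(\xi)+\varepsilon$.*

*Proof.* We use induction on $k$. For $k=0$ the sum is empty, and $\gamma=0$, $Q=0$ suffice. For $k\ge1$ we first treat a single unit with weight one, and then combinations.

*Step 1: a ReLU unit.* Write $\mu=\mu_j$ and $\ell=\ell_j$. Set $\bar\xi=\xi+\mu/2$ if the unit is inactive, and $\bar\xi=\xi$ if it is active. Apply the induction hypothesis to $\sum_iW_{ji}y_i$ with constant $\bar\xi$, obtaining $q_i,\bar\gamma,\bar Q$. Put
$$\delta=\bar\gamma+\ell,\qquad\rho=\frac{\xi}{\xi+\mu},\qquad Q=\bar Q+\frac{\delta\delta^\top}{2(\xi+\mu)}.$$
Let $\gamma=\rho\delta$ if the unit is inactive, and $\gamma=\bar\gamma$ if it is active. To prove (a), we check that $q=\lfloor y_j\rfloor+\xi+\gamma^\top s+s^\top Qs$ satisfies (4). Write $\omega=\delta^\top s$.

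If the unit is inactive, then $\lfloor y_j\rfloor=0$. The two conditions in (4) follow from
$$\xi+\rho\omega+\frac{\omega^2}{2(\xi+\mu)}\ge0,\qquad\frac\mu2-(1-\rho)\omega+\frac{\omega^2}{2(\xi+\mu)}\ge0.$$
These hold for all $\omega$, because the discriminants $\rho^2-2\rho$ and $(1-\rho)^2-(1-\rho)$ are nonpositive. By (2) and the inductive form of (b),
$$\tilde E_j(s)\ge(\omega-\xi-\mu)_+\ge\rho(\omega-\xi-\mu)=\gamma^\top s-\xi. \tag{11}$$
This is (b).

If the unit is active, then $\lfloor y_j\rfloor=\mu+\ell^\top s$ is its linearized argument. The second condition in (4) follows from $Q\succeq\bar Q$. The first follows from
$$(\xi+\mu)+\omega+\frac{\omega^2}{2(\xi+\mu)}\ge0.$$
Property (b) holds because $\tilde E_j\ge\tilde e_j$. Moreover,
$$\tilde E_j(s)\ge\max\{\bar\gamma^\top s-\xi,\,-\ell^\top s-\mu/2\}\ge-\ell^\top s+\omega_+-(\xi+\mu). \tag{12}$$

It remains to prove (c). Put $s=tY$ in the first inequality of (11), or in (12), and take expectations. In both cases Lemma 2 gives
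$$G_{E_j}(t)\ge\frac{t\|\delta\|_\Sigma}{2K_G}-(\xi+\mu).$$
Hence, by (10),
$$\operatorname{tr}\big((Q-\bar Q)\Sigma\big)=\frac{\|\delta\|_\Sigma^2}{2(\xi+\mu)}\le\frac{\|\delta\|_\Sigma^2}{2\xi+\mu}\le4K_G^2\,\Pi_{E_j}(\xi).$$
Since $\mathbb EY=0$, equation (2) also gives $G_{E_j}-\xi\ge G_{e_j}-\bar\xi$. Thus $\Pi_{e_j}(\bar\xi)\le\Pi_{E_j}(\xi)$. Adding the inductive bound on $\operatorname{tr}(\bar Q\Sigma)$ proves (c).

*Step 2: a norm unit.* Write $y_j=\|b+As\|$ and $\mu=\|b\|$. Let $\nu=b/\mu$, or $\nu=0$ if $\mu=0$, so that $\lfloor y_j\rfloor=\mu+\nu^\top As$. With $\alpha=\xi+\mu$, the quadratic $q=\alpha/2+y_j^2/(2\alpha)$ lies in $\mathcal Q_j$, and
$$q-\lfloor y_j\rfloor=\frac{\xi^2-2\xi\nu^\top As+\|As\|^2}{2\alpha}\le\xi+\frac{\|As\|^2}{\alpha}.$$
So (a) and (b) hold with $\gamma=0$ and $Q=A^\top A/\alpha$.

Jensen's inequality and Lemma 2, applied to each row of $A$, give
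$$\mathbb E\|AY\|\ge\big\|\,\mathbb E|AY|\,\big\|\ge\operatorname{tr}(A\Sigma A^\top)^{1/2}/K_G.$$
The triangle inequality gives $G_{E_j}(t)\ge t\,\mathbb E\|AY\|-\mu$. By (10), $\operatorname{tr}(Q\Sigma)\le K_G^2\Pi_{E_j}(\xi)$, which implies (c).

*Step 3: combinations.* It suffices to find $\xi_i>0$ with $\sum_iW_i\xi_i=\xi$ such that $\sum_iW_i\Pi_{E_i}(\xi_i)$ exceeds $\Pi_E(\xi)$ by an arbitrarily small amount. We can then apply Steps 1 and 2 with constants $\xi_i$ and add the results with weights $W_i$.

If $G_E\equiv0$, every $\Pi_{E_i}$ vanishes and any split works. Otherwise $G_E$ is unbounded. Given $\xi'\in(0,\xi)$, choose $\tau$ with $G_E(\tau)=\xi'$, and set
$$\xi_i=G_{E_i}(\tau)+\frac{\xi-\xi'}{\sum_jW_j}.$$
All the $G_{E_i}$ are nondecreasing, so
$$\sum_iW_i\big(G_{E_i}(t)-\xi_i\big)_+\le\sum_iW_i\big(G_{E_i}(t)-G_{E_i}(\tau)\big)_+=\big(G_E(t)-\xi'\big)_+.$$
Integration gives $\sum_iW_i\Pi_{E_i}(\xi_i)\le\Pi_E(\xi')$, which tends to $\Pi_E(\xi)$ as $\xi'\uparrow\xi$. ∎

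**Theorem 4 (Dimension-free accuracy).** *Let $\mathcal N$ be a convex network of depth at most $L$, where $L\ge1$, and let $\kappa_L=2K_G\sqrt{2L+1}\le7\sqrt L$. For all $\zeta$ and $P$,*
$$V_{\mathcal N}(\zeta,P)\le U_{\mathcal N}(\zeta,P)\le V_{\lfloor\mathcal N\rfloor}(\zeta,P)+\mathcal I(\kappa_L)\le V_{\mathcal N}(\zeta,P)+\mathcal I(\kappa_L).$$

*Proof.* The first inequality is Lemma 1, and the last holds because $\lfloor\mathcal N\rfloor\le\mathcal N$.

For the middle inequality, let $\mathcal C$ be the set of pairs $(\alpha,Q')$ with $Q'\succeq0$ such that
$$\sum_jW_{0j}(q_j-\lfloor y_j\rfloor)\le\alpha+s^\top Q's$$
for some $q_j\in\mathcal Q_j$. This set is convex and does not depend on $\Sigma$.

Fix $\Sigma\in\mathcal E$ and $\varepsilon>0$, and apply Lemma 3 with $E=\mathcal N-\lfloor\mathcal N\rfloor$. Since $\gamma^\top s\le\xi+(\gamma^\top s)^2/(4\xi)$, the pair
$$\alpha=2\xi,\qquad Q'=Q+\gamma\gamma^\top/(4\xi)$$
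lies in $\mathcal C$. Property (b), the inequality $\tilde E\ge0$ and Lemma 2 give $G_E(t)\ge t\|\gamma\|_\Sigma/(2K_G)-\xi$. By (10), $\|\gamma\|_\Sigma^2/(4\xi)\le2K_G^2\Pi_E(\xi)$. With $\tau=\kappa_L/2$, property (c) now yields
$$\alpha+\operatorname{tr}(Q'\Sigma)\le2\big(\xi+\tau^2\Pi_E(\xi)\big)+\varepsilon.$$

Choose $\xi=\Delta(2\tau)/2+\varepsilon$. Since $G_E(t)\le\Delta(2t)/2$ and $\Delta$ is nondecreasing,
$$\Pi_E(\xi)\le\int_\tau^\infty\frac{\Delta(2t)-\Delta(2\tau)}{t^3}\,dt=\frac{\mathcal I(2\tau)-\Delta(2\tau)}{2\tau^2}.$$
Therefore $\alpha+\operatorname{tr}(Q'\Sigma)\le\mathcal I(\kappa_L)+3\varepsilon$.

This expression is affine in $(\alpha,Q')$ and in $\Sigma$, and $\mathcal E$ is compact and convex. By the minimax theorem [17], a single pair in $\mathcal C$ satisfies
$$\alpha+\max_{\Sigma\in\mathcal E}\operatorname{tr}(Q'\Sigma)\le\mathcal I(\kappa_L)+4\varepsilon.$$
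The matrix $I/2$ is strictly feasible in $\mathcal E$. Semidefinite duality therefore gives $\lambda'\ge0$ with $\operatorname{diag}(\lambda')\succeq Q'$ and $\sum_i\lambda_i'$ equal to this maximum.

Finally, write $\lfloor\mathcal N\rfloor=\mathcal N(\zeta)+c^\top s$, and use $c_is_i\le|c_i|-\tfrac12|c_i|(1-s_i^2)$. Then (6) holds with
$$\lambda_i=\lambda'_i+\tfrac12|c_i|,\qquad\theta=\mathcal N(\zeta)+\|c\|_1+\alpha+\sum_i\lambda'_i.$$
Since $\mathcal N(\zeta)+\|c\|_1=V_{\lfloor\mathcal N\rfloor}(\zeta,P)$ and $\varepsilon$ is arbitrary, the result follows. ∎

**Remark 1.** If $\Delta(t)\le\Delta(1)t^q$ for all $t\ge1$, with $q<2$, then the loss is at most $2\kappa_L^q\Delta(1)/(2-q)$. This is a constant multiple of the linearization error on the tube itself.

Bounding each unit separately by a constant has no such guarantee. Take $\mathcal N(s)=\|Hs\|_1$ with $H$ a Hadamard matrix of order $p$. Separate bounds give $p^2$, whereas $V_{\mathcal N}\le p^{3/2}$ and $U_{\mathcal N}\le2\kappa_1p^{3/2}$.

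### 4.2 Networks of unbounded depth

The size of (6) is exponential in $L$. For ReLU networks this can be avoided, at the price of replacing $\sqrt L$ by $L$.

**Proposition 5 (Polynomial time at every depth).** *For a network of ReLU units of depth $L$, there is a number $\Phi$ with $\Delta(1)\le\Phi\le\mathcal I(K_GL)$. Consequently*
$$V_{\mathcal N}\le V_{\lfloor\mathcal N\rfloor}+\Phi\le V_{\mathcal N}+\mathcal I(K_GL).$$
*For rational data, $\Phi$ can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* For $b\in\mathbb R^m_+$, define $f_j=\sum_iW_{ji}F_i$ and
$$F_j(b)=\begin{cases}(f_j+b_j-\mu_j)_+,&j\text{ inactive},\\ f_j+(b_j-\mu_j)_+,&j\text{ active}.\end{cases}$$
The function $F=\sum_jW_{0j}F_j$ is convex and nondecreasing. Taking square roots componentwise, put
$$\Psi(v)=\int_0^1F\Big(\frac{\sqrt v}{2\sqrt r}\Big)dr,\qquad v_j(\Sigma)=\|\ell_j\|_\Sigma^2,\qquad\Phi=\max_{\Sigma\in\mathcal E}\Psi(v(\Sigma)).$$

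*Lower bound.* By (2), $E_j(s)\le F_j(b)$ when $b_i=|\ell_i^\top s|$ for all $i$. Since $\int_0^1dr/(2\sqrt r)=1$, Jensen's inequality gives $F(b)\le\Psi(v(ss^\top))$. Hence $\Delta(1)\le\Phi$.

*Computation.* We show by induction that $R_j(u,v)=\int_0^uF_j(\sqrt v/(2\sqrt r))\,dr$ is jointly concave. The argument of each positive part is nonincreasing in $r$. For an inactive unit, it follows that
$$R_j(u,v)=\max_{0\le u'\le u}\Big\{\sum_iW_{ji}R_i(u',v)+\sqrt{u'v_j}-\mu_ju'\Big\}.$$
For an active unit, the sum is evaluated at $u$ and stands outside the maximum. Partial maximization preserves joint concavity, so $\Psi$ is concave.

The function $t\mapsto F(t\sqrt v)$ is piecewise linear, and each unit adds at most one breakpoint. Also, $\Psi$ is Lipschitz in $\sqrt v$ with a constant of polynomial bit length. So $\Psi$ can be evaluated to any accuracy in polynomial time, and the ellipsoid method [18] computes $\Phi$.

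*Upper bound.* Fix $\Sigma$, let $b=\sqrt{v(\Sigma)}$, and take $Y$ from Lemma 2. Put $H_j(\tau)=\mathbb EE_j(\tau Y)$ and $\bar H_j=\sum_iW_{ji}H_i$. We claim that a unit of depth at most $k$ satisfies $F_j(tb)\le H_j(\tau)$, where $\tau=2K_Gkt$.

Let $\chi=\mathbb E(\tau\ell_j^\top Y)_+$. Lemma 2 gives $tb_j\le\chi/k$. Induction and convexity give $f_j(tb)\le(1-1/k)\bar H_j(\tau)$.

For an inactive unit, (2) and Jensen's inequality give
$$H_j(\tau)\ge\big(\max\{\bar H_j(\tau),\chi\}-\mu_j\big)_+\ge F_j(tb).$$
For an active unit they give
$$H_j(\tau)\ge\max\{\bar H_j(\tau),(\chi-\mu_j)_+\}\ge(1-\tfrac1k)\bar H_j(\tau)+\tfrac1k(\chi-\mu_j)_+\ge F_j(tb).$$
This proves the claim, so $F(tb)\le\Delta(2K_GLt)$. Hence
$$\Psi(v(\Sigma))\le\int_0^1\Delta(K_GL/\sqrt r)\,dr=\mathcal I(K_GL).\qquad∎$$

## 5 Limits of tractability

Theorem 4 involves the errors on enlarged tubes, weighted by $t^{-3}$. We now show that no polynomial-time method can avoid this dependence unless $\mathrm P=\mathrm{NP}$.

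Call $\psi:[1,\infty)\to(0,\infty)$ *regular of order $q$* if $\psi(t)/t$ is nondecreasing and $\psi(t)/t^q$ is nonincreasing. Put
$$I(\psi)=\int_1^\infty\psi(t)\,t^{-3}\,dt\in(0,\infty].$$
For fixed $\psi$, $C>0$ and $L$, the problem $\mathrm{GAP}(\psi,C,L)$ takes rational $\zeta,P$ and a rational convex network of ReLU units with depth at most $L$. It asks us to distinguish
$$\Delta(t)\le\psi(t)\ \text{ for all }t\ge1\qquad\text{from}\qquad\Delta(1)>C.$$
Any valid method that certifies $\Delta(1)\le C$ whenever $\Delta\le\psi$ solves this problem.

We use a theorem of Chan [19], specialized to the Hadamard code. Let $k=2^r-1\ge3$, and let $\mathcal H_k\subset\{\pm1\}^k$ consist of the $k+1$ vectors $((-1)^{a\cdot y})_{y\in\mathbb F_2^r\setminus\{0\}}$, where $a\in\mathbb F_2^r$. This is a balanced, pairwise independent subgroup. An instance is a list of maps $T(s)=(\pm s_{i_1},\dots,\pm s_{i_k})$, and $\mathbb E_T$ denotes the average over the list. For every fixed $k$ and $\delta>0$, it is NP-hard to distinguish the following cases.

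- *Yes:* some $s\in\{\pm1\}^p$ has $T(s)\in\mathcal H_k$ for at least a fraction $1-\delta$ of the list.
- *No:* $|\mathbb E_T\prod_{i\in A}T(s)_i|\le\delta$ for every $s\in\{\pm1\}^p$ and every nonempty $A\subseteq\{1,\dots,k\}$.

In the No case, Fourier expansion shows that every $\varphi:\{\pm1\}^k\to\mathbb R$ satisfies
$$\mathbb E_T\,\varphi(T(s))\le\mathbb E\,\varphi(X)+2^k\delta\max|\varphi|, \tag{13}$$
where $X$ is uniform on $\{\pm1\}^k$.

**Theorem 6 (Tractability threshold).** *Let $\psi$ be regular of order $q$.*

*(i) $\mathrm{GAP}(\psi,C,L)$ is solvable in polynomial time if $C>2\int_1^\infty\psi(\kappa_Lt)t^{-3}dt$. In particular, $C\ge80L\,I(\psi)$ suffices.*

*(ii) There is $c_q>0$, depending only on $q$, such that $\mathrm{GAP}(\psi,C,1)$ is NP-hard whenever $C<c_qI(\psi)$. If $I(\psi)=\infty$, it is NP-hard for every $C$.*

*(iii) For $\psi(t)=t$ and $L\ge3$, the problem is solvable in polynomial time if $C>14\sqrt L$. It is NP-hard if $C<c\sqrt{L/\ln L}$, where $c>0$ is an absolute constant.*

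*Proof.* (i) Apply Theorem 4 to $\mathcal N-\lfloor\mathcal N\rfloor$, whose linearization is zero. This gives $\Delta(1)\le U\le\mathcal I(\kappa_L)$. For fixed $L$ the program has polynomial size, and the bounds in the proof of Lemma 1 have polynomial bit length. Hence $U$ can be approximated to any fixed accuracy in polynomial time [18]. The second assertion follows from
$$2\int_1^\infty\psi(\kappa_Lt)t^{-3}dt\le2\kappa_L^2I(\psi),\qquad2\kappa_L^2<80L.$$

(ii) Take $\zeta=0$ and $P=I$. To an instance of arity $k=4^i-1$, associate the depth-one network
$$\mathcal N_i(s)=\mathbb E_T\sum_{a\in\mathcal H_k}\Big(\frac{a^\top T(s)}k-\frac12\Big)_+.$$
It vanishes near zero, so its profile is $\Delta_i(t)=\max_{s\in\{\pm1\}^p}\mathcal N_i(ts)$. In the Yes case with $\delta\le1/3$, we have $\Delta_i(1)\ge1/3$.

In the No case, let $Z$ be the mean of $k$ independent signs. For any $\varepsilon>0$, inequality (13) with sufficiently small $\delta$ gives
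$$\Delta_i(t)\le4^i\,\mathbb E(tZ-\tfrac12)_++\varepsilon t.$$
We use two bounds on this expectation:
$$\mathbb E(tZ-\tfrac12)_+\le t2^{-i},\qquad\mathbb E(tZ-\tfrac12)_+\le A_q(t2^{-i})^{q+1}. \tag{14}$$
The first follows from $\mathbb EZ_+\le1/(2\sqrt k)$. The second follows from $(y-\frac12)_+\le2^q|y|^{q+1}$ and Khintchine's inequality, with $A_q$ depending only on $q$.

Put $\sigma_0=0$, and for $i\ge1$ put
$$\sigma_i=2^{-i}\psi(2^i),\qquad\omega_i=2^{-i}(\sigma_i-\sigma_{i-1})\ge0.$$
Fix an integer $J$. Reduce one instance of an NP-complete problem to instances of the arities $4^i-1$, for $i=1,\dots,J$, on disjoint sets of variables. Let $\mathcal N=\sum_{i\le J}\omega_i\mathcal N_i$, so that $\Delta=\sum_i\omega_i\Delta_i$.

In the Yes case, summation by parts and monotonicity of $\psi$ give
$$\Delta(1)\ge\frac13\sum_{i\le J}\omega_i\ge\frac16\sum_{i\le J}4^{-i}\psi(2^i)\ge\frac19\int_1^{2^J}\frac{\psi(t)}{t^3}\,dt.$$

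In the No case, choose $\varepsilon$ with $\varepsilon\sum_{i\le J}\omega_i\le\psi(1)$, and let $t\ge1$. The terms $\varepsilon t$ contribute at most $t\psi(1)\le\psi(t)$. For indices with $2^i\le t$, the first bound in (14) contributes at most
$$t\sum_{2^i\le t}(\sigma_i-\sigma_{i-1})\le\psi(t).$$
For indices with $2^i>t$, we have $4^i\omega_i\le\psi(2^i)\le\psi(t)(2^i/t)^q$. The second bound in (14) then contributes at most
$$A_q\psi(t)\sum_{2^i>t}t2^{-i}\le2A_q\psi(t).$$
Thus $\Delta\le(2+2A_q)\psi$ on $[1,\infty)$.

Divide the weights $\omega_i$ by $2+2A_q$, and round them down to rationals, losing at most a factor of two. This proves (ii) with $c_q=1/(36(1+A_q))$. The integer $J$ depends only on $\psi$ and $C$, so the reduction takes polynomial time.

(iii) The first assertion follows from (i). For the second, take the largest $k=2^r-1\le L$, so that $k\ge L/2$, and let
$$\mathcal N(s)=\mathbb E_T\max_{a\in\mathcal H_k}a^\top T(s)/k.$$
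A maximum of linear functions $f_1,\dots,f_{k+1}$ equals $f_{k+1}+y_k$, where $y_0=0$ and $y_i=(y_{i-1}+f_i-f_{i+1})_+$. Hence $\mathcal N$ has depth $k$. It is positively homogeneous, and it is nonnegative because the codewords sum to zero.

Let $V=V_{\mathcal N}(0,I)$. The linearization at zero is a linear minorant of $\mathcal N$. Comparing $s$ with $-s$ gives $V/2\le\Delta(1)\le2V$, and homogeneity gives $\Delta(t)=t\Delta(1)$.

In the Yes case, $V\ge2/3$. In the No case with small $\delta$, inequality (13) and the subgaussian maximal inequality give $V\le2\sqrt{\ln(k+1)/k}$. Rescaling $\mathcal N$ by a suitable rational constant completes the proof. ∎

**Remark 2.** The obstruction does not depend on the tube parameterization. Consider $x'[n+1]=w[n]\in[-1,1]^p$ and $x''[n+1]=\mathcal N(x'[n])$, starting from zero, with $\mathcal N$ from part (ii). The constraint $x''\le C$ holds robustly exactly when $\Delta(1)\le C$.

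It is suggested in [1] that monotonicity could help to identify the active vertices. Monotonicity of $g$ and $h$ as functions is not enough in the worst case. Adding the same steep linear function to both makes them increasing and leaves this system unchanged.

## 6 Feasibility, performance, and conservatism

The closed-loop guarantees follow from Lemma 1 by the usual shifting argument, as in [1].

**Theorem 7 (Closed-loop guarantees).** *Assume the invariant terminal box of Section 3.2, and suppose that (9) is feasible at $n=0$. Under Algorithm 1, for every admissible disturbance sequence, the problem in step 2 is always feasible, $\Gamma z[n]\le\eta$ for all $n$, and*
$$\limsup_{T\to\infty}\frac1T\sum_{n=0}^{T-1}\|z[n]-z^r\|_S^2\le\phi(\hat\zeta,\hat P).$$

*Proof.* Take the solution kept at time $n$, with cost $J_n$, and append $(\zeta_N,P_N)=(\hat\zeta,\hat P)$. Condition (8) gives $\Gamma z[n]\le\eta$. Linearizations are minorants, so (7) and Lemma 1 give $x[n+1]=c_1+\operatorname{diag}(r_1)s$ for some $s\in[-1,1]^{n_x}$.

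At time $n+1$, use $(\zeta_1+P_1s,0)$ as stage zero, followed by the old stages $2,\dots,N$. By Lemma 1,
$$U_{\mathcal N}(\zeta_1+P_1s,0)=\mathcal N(\zeta_1+P_1s)\le U_{\mathcal N}(\zeta_1,P_1)$$
for every convex network. The same inequality holds for $\phi$ and for the left side of (8). The candidate is therefore feasible for the shifted linearization points, and
$$J_{n+1}\le J_n-\|z[n]-z^r\|_S^2+\phi(\hat\zeta,\hat P).$$
Summing over $n$ and using $J_n\ge0$ gives the cost bound. ∎

By Theorem 4, a tube that meets each vertex constraint with margin $\mathcal I(\kappa_L)$ also meets (7). The next result makes this explicit along a trajectory with contracting linearization. In its error bound, $\epsilon$ allows for kinks at the linearization point, $\chi$ measures curvature, and $\Lambda$ bounds the eventual linear growth.

**Proposition 8 (Tube width).** *Let $z_k^\circ=(x_k^\circ,u_k^\circ)$ be a trajectory of (1) with $w=0$, and let $[A_k\ B_k]$ be the slope of $\lfloor g\rfloor_k-\lfloor h\rfloor_k$. Suppose that all networks have depth at most $L$, and that gains $K_k$ satisfy $\|A_k+B_kK_k\|_\infty\le1-\nu$ with $\nu>0$. Suppose also that, for all $d\in\mathbb R^{n_x}$, the linearization error of each $g_l$ and $h_l$ at $z_k^\circ+(d,K_kd)$ is at most*
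$$\epsilon\|d\|_\infty+\min\{\chi\|d\|_\infty^2,\ \Lambda\|d\|_\infty\},$$
*where $\epsilon\ge0$ and $\chi,\Lambda>0$. Let $r=2\|\bar w\|_\infty/\nu>0$. If*
$$2\kappa_L\epsilon+2\kappa_L^2\chi r\Big(1+\Big(\ln\frac{\Lambda}{\kappa_L\chi r}\Big)_+\Big)\le\frac\nu2, \tag{15}$$
*then $\zeta_k=z_k^\circ$, $r_k=r\mathbf 1$ and $M_k=rK_k$ satisfy (7) for all $k$.*

*Proof.* Put $a=\kappa_Lr$ and $T=\Lambda/(\chi a)$. Each network in (7) has
$$\Delta(\kappa_Lt)\le\epsilon at+\chi a^2\min\{t^2,Tt\}.$$
Integration and (15) give
$$\mathcal I(\kappa_L)\le2\epsilon a+2\chi a^2\big(1+(\ln T)_+\big)\le\nu r/2.$$
The linearization of such a network has maximum at most $\pm[x_{k+1}^\circ]_l+(1-\nu)r$ on the cross-section, with the sign as in (7). Since $\bar w_l\le\nu r/2$, Theorem 4 gives (7). ∎

**Remark 3.** With full vertex enumeration, the same hypotheses give the sufficient condition $\epsilon+\chi r\le\nu/2$. Condition (15) differs from it by depth factors and one logarithm. Neither $n_x$, nor the width, nor the horizon appears.

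In contrast, for $x[n+1]=-ax[n]+w[n]$ with $0<a<1$, the size $\sigma_k$ of the simplex tube of [1] satisfies $\sigma_{k+1}\ge n_xa\,\sigma_k$. A simplex tube of positive size therefore diverges whenever $a>1/n_x$.

## 7 Conclusions

For input-convex ReLU models of fixed depth and for multiquadric models, the vertex constraints of DC tube MPC can be replaced by a semidefinite program of polynomial size. The loss is bounded by an integral of the linearization error, with constants that depend only on the depth. For regular error profiles, the same integral separates polynomial-time certification from NP-hardness.

The results are theoretical, and we have not measured running times. They do not cover the SOS-convex polynomial models of [1], whose errors can grow faster than quadratically. It remains open whether a semidefinite formulation of size polynomial in the depth can retain the factor $\sqrt L$.
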